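\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{eucal}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\T}[1]{\boldsymbol{\mathscr{#1}}}       % tensors
\newcommand{\om}[1]{\overrightarrow{\mathcal{#1}}}  % oriented matrices
\newcommand{\tube}[1]{\overrightarrow{\mathbf{#1}}} % tubes
\newcommand{\TY}{\T{Y}}
\newcommand{\K}{\mathbb{K}_D}
\newcommand{\Sm}{\mathbb{S}}
\newcommand{\bcirc}{\mathtt{bcirc}}
\newcommand{\unfold}{\mathtt{unfold}}

\title{Clustering multi-way data: exact recovery from one projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem of Kernfeld, Aeron and
Kilmer on Sparse Submodule Clustering (SSmC). The theorem gives a condition on
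tubal coherence and singular values under which the cheapest t-linear
representation of a data point uses only its own submodule. We take an arbitrary
representation and project it orthogonally onto that submodule. Four inequalities,
one for each constant in the condition, show that every term from another
submodule is replaced by a cheaper one. The proof needs no Fourier analysis, no
convex duality and no intermediate recovery criterion. It avoids a step of the
original proof that fails on a small example, and it also applies to the penalized
program that SSmC actually solves.
\end{abstract}

\section{Introduction}

A common way to cluster points lying on several subspaces is to write each point
as a sparse combination of the rest and to link it to the points it uses. This is
Sparse Subspace Clustering (SSC) \cite{EV}. Its theory asks when no point is
linked to a point of another subspace.

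Kernfeld, Aeron and Kilmer \cite{KAK} carried the method over to matrix data. In
their algorithm, SSmC, coefficients are tubes that act by circular convolution,
and clusters are free submodules. Their main result, the last theorem of
\cite[Section 4.2]{KAK}, excludes false links when the submodules are incoherent
and the data in the relevant submodule are well conditioned.

Their proof bounds the values of two auxiliary optimization problems, one from
above and one from below. It rests on three lemmas, two of them proved in the
Fourier domain, and a separate theorem converts the comparison of the two values
into recovery. We know of no later proof of the same statement. Our aim is to
replace all of this with one direct construction.

\paragraph{Our contributions:}
We state the theorem in Section \ref{sec:guarantees}, with its original constants,
and prove it in Section \ref{sec:proof} from the definitions and elementary linear
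algebra. The proof trades each unwanted term of a representation for its
projection. This device comes from sparse approximation \cite{Tropp,EKB}, as we
explain in Section \ref{sec:ssc}. What we add is the observation that it proves
the whole submodule theorem, once one notices that the first entry of a tubal
cosine is an ordinary cosine. As a by-product we obtain a guarantee for the
penalized program, which is not analyzed in \cite{KAK}. Section \ref{sec:example}
works through an example and locates the faulty step in the original argument.

\section{Background and Preliminaries}

\subsection{Sparse Subspace Clustering}
\label{sec:ssc}

Two lines of proof are standard for SSC. Elhamifar and Vidal
\cite[Theorems 2 and 3]{EV} show that recovery is equivalent to an inequality
between the cheapest representation from inside a subspace and the cheapest from
outside, and then estimate the two costs separately. This is the model for
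\cite{KAK}, and You and Vidal \cite{YV} pass through the same criterion.
Soltanolkotabi and Cand\`es \cite{SC} construct a dual certificate and bound it
using an inradius. Aeron and Kernfeld \cite{AK} extended that analysis to
submodules, with a different sufficient condition. Dual certificates also give
guarantees for penalized SSC \cite{WX,TV}.

Our argument is closest to Tropp's proof that his exact recovery condition
suffices for basis pursuit \cite{Tropp}, and to its block version by Eldar,
Kuppinger and B\"olcskei \cite{EKB}. They apply the pseudoinverse of the correct
atoms to a competing representation, which amounts to projecting and then taking
coordinates. For vector data, connections between Tropp's condition and subspace
recovery are developed by Robinson, Vidal and You \cite{RVY}. We use no result of
these papers in our proofs.

\subsection{The t-product}

We follow the notation of \cite{KAK}; the algebra is due to
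\cite{KM,Braman,KBHH}. A \emph{tube} is a real $1\times1\times D$ array, and an
\emph{oriented matrix} is a real $H\times1\times D$ array, that is, a column of
$H$ tubes. These form the sets $\K$ and $\K^H$. We write
$\langle\cdot,\cdot\rangle$ for the entrywise inner product and $\|\cdot\|_F$ for
its norm.

Let $\T{X}$ be an $H\times L\times D$ tensor with frontal slices
$\T{X}^{(1)},\dots,\T{X}^{(D)}$. The matrix $\unfold(\T{X})$ stacks these slices
vertically, and $\bcirc(\T{X})$ is the $HD\times LD$ matrix with $(k,l)$ block
$\T{X}^{(k-l+1)}$, indices taken modulo $D$. The \emph{t-product} of $\T{X}$ with
$\om{A}\in\K^L$ is defined by
\[
\unfold(\T{X}*\om{A})=\bcirc(\T{X})\,\unfold(\om{A}).
\]
Grouping columns gives $\T{X}*\om{A}=\sum_n\om{X}_n*\tube{a}_n$, where the
$\om{X}_n=\T{X}(:,n,:)$ are the lateral slices of $\T{X}$ and the $\tube{a}_n$ are
the tubes of $\om{A}$. As for any matrix-vector product,
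\begin{equation}\label{eq:sv}
\sigma_{\min}(\bcirc(\T{X}))\,\|\om{A}\|_F\le\|\T{X}*\om{A}\|_F
\le\sigma_{\max}(\bcirc(\T{X}))\,\|\om{A}\|_F,
\end{equation}
where the lower bound requires $L\le H$.

\subsubsection{Angles with the t-product: notation and facts}

The \emph{transpose} $\T{X}^\top$ has as its frontal slices the transposes of
$\T{X}^{(1)},\T{X}^{(D)},\dots,\T{X}^{(2)}$, in that order.

\begin{definition}
The \emph{tubal cosine} of nonzero $\om{U},\om{V}\in\K^H$ is the tube
\[
\cos\theta(\om{U},\om{V})=
\frac{\om{U}^\top*\om{V}+\om{V}^\top*\om{U}}{2\,\|\om{U}\|_F\,\|\om{V}\|_F}.
\]
\end{definition}

The first row of $\bcirc(\om{U}^\top)$ is $\unfold(\om{U})^\top$, so the first
entry of $\om{U}^\top*\om{V}$ is $\langle\om{U},\om{V}\rangle$. The first entry of
the tubal cosine is therefore the ordinary cosine
$\langle\om{U},\om{V}\rangle/(\|\om{U}\|_F\|\om{V}\|_F)$.

\section{Generative model: Union of Submodules}

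\begin{definition}
A set $\Sm\subset\K^H$ is a \emph{free submodule of dimension $d$} if it consists
of the t-linear combinations of $d$ linearly independent oriented matrices. That
is, $\Sm$ is the image of an injective map $\om{A}\mapsto\T{G}*\om{A}$ on $\K^d$,
for some $H\times d\times D$ tensor $\T{G}$.
\end{definition}

Such a set is closed under multiplication by tubes. Because the map is
real-linear and injective, $\Sm$ is also a real subspace of dimension $dD$. In
particular $d\le H$.

The data are the $N$ lateral slices of a tensor $\TY$. Each is drawn from one of
the nonzero free submodules $\Sm_1,\dots,\Sm_J$, of dimensions $d_1,\dots,d_J$,
where $J\ge2$. The submodules are taken to be disjoint in \cite{KAK}, but we will
not need this.

\begin{definition}
The \emph{tubal coherence} $c_{ij}$ is the maximum of
$\|\cos\theta(\om{U},\om{V})\|_F$ over nonzero $\om{U}\in\Sm_i$ and
$\om{V}\in\Sm_j$.
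\end{definition}

The first entry of a tube is at most its norm, so
\begin{equation}\label{eq:coh}
\langle\om{U},\om{V}\rangle\le c_{ij}\,\|\om{U}\|_F\,\|\om{V}\|_F
\qquad\text{for all }\om{U}\in\Sm_i,\ \om{V}\in\Sm_j.
\end{equation}

\section{Sparse Submodule Clustering}

\subsection{The Algorithm}

\begin{definition}
For a tensor $\T{C}$, set $\|\T{C}\|_{F1}=\sum_{m,n}\|\T{C}(m,n,:)\|_F$ and
$\|\T{C}\|_{FF1}=\sum_m\|\T{C}(m,:,:)\|_F$.
\end{definition}

Given $\lambda_h,\lambda_g\ge0$, SSmC solves
\begin{equation}\label{eq:pen}
\min_{\T{C}}\ \|\T{C}\|_{F1}+\lambda_h\|\T{C}\|_{FF1}
+\lambda_g\|\TY-\TY*\T{C}\|_F^2
\quad\text{s.t.}\quad\T{C}(n,n,:)=0\text{ for all }n.
\end{equation}
It then applies spectral clustering to the graph with edge weights
$\|\T{C}(m,n,:)\|_F+\|\T{C}(n,m,:)\|_F$.

\subsection{Performance Guarantees}
\label{sec:guarantees}

Fix a data point $\om{Y}$ drawn from $\Sm_i$. Collect the other data drawn from
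$\Sm_i$ as the lateral slices of $\TY_i$, and the data drawn from the remaining
submodules as those of $\TY_{-i}$. The theorem concerns exact representations of
an element $\om{X}\in\Sm_i$, such as $\om{Y}$ itself:
\begin{equation}\label{eq:exact}
\min\ \|\om{C}\|_{F1}+\|\om{C}_-\|_{F1}
\quad\text{s.t.}\quad\om{X}=\TY_i*\om{C}+\TY_{-i}*\om{C}_-.
\end{equation}
Let $\om{A}_i$ and $\om{A}_{-i}$ be solutions of least $F1$ norm of
$\TY_i*\om{A}=\om{X}$ and $\TY_{-i}*\om{A}=\om{X}$, respectively. If an equation
has no solution, we read the corresponding norm as $+\infty$.

Let $W_i$ be the set of tensors made of $d_i$ lateral slices of $\TY_i$ that have
full rank, meaning that all their frontal slices have full rank after a Fourier
transform along the tubes. The hypothesis below presupposes that $W_i$ is
nonempty. Put
\[
c=\max_{j\ne i}c_{ij},\qquad
M=\sigma_{\max}(\bcirc(\TY_{-i})),\qquad
s=\max_{\tilde{\TY}\in W_i}\sigma_{\min}(\bcirc(\tilde{\TY})).
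\]

\begin{theorem}[Kernfeld, Aeron and Kilmer \cite{KAK}]\label{thm:main}
Suppose that
\begin{equation}\label{eq:cond}
\sqrt{d_i}\;c\,M<s.
\end{equation}
Then the following hold for every $\om{X}\in\Sm_i$.
\begin{enumerate}
\item[(a)] Problem \eqref{eq:exact} is feasible, and each of its minimizers has
$\om{C}_-=0$.
\item[(b)] If $\om{X}\ne0$, then $\|\om{A}_i\|_{F1}<\|\om{A}_{-i}\|_{F1}$.
\end{enumerate}
\end{theorem}

Part (b) is the inequality asserted in \cite{KAK}. The exclusion of $\om{X}=0$,
where both sides vanish, is implicit there. Part (a) is the recovery statement
that \cite{KAK} deduces from (b) by a separate theorem. Our proof gives both at
once, and the same construction handles \eqref{eq:pen}.

\begin{corollary}\label{cor:pen}
If $(1+\lambda_h)\sqrt{d_i}\,cM<s$, then in every minimizer of \eqref{eq:pen} the
lateral slice representing $\om{Y}$ gives zero coefficients to all the data in
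$\TY_{-i}$.
\end{corollary}

The proofs use $M$ on one lateral slice $\om{Z}_n$ of $\TY_{-i}$ at a time. Both
results therefore remain true with $M$ replaced by
$\max_n\sigma_{\max}(\bcirc(\om{Z}_n))\le M$. For $D=1$, this turns
\eqref{eq:cond} into the condition of \cite[Theorem 3]{EV}.

\section{A Numerical Example}
\label{sec:example}

Take $D=1$, $H=2$ and $i=1$, with
\[
\TY_1=\om{X}=\begin{bmatrix}1\\0\end{bmatrix},\qquad
\TY_{-1}=\frac15\begin{bmatrix}3&3\\4&-4\end{bmatrix}.
\]
Let $\Sm_1,\Sm_2,\Sm_3$ be the disjoint lines spanned by these three columns. Then
$d_1=s=1$, $c=3/5$ and $M=4\sqrt2/5$, so \eqref{eq:cond} holds. The only
representation of $\om{X}$ from outside is $\om{A}_{-1}=(5/6,5/6)^\top$. Its two
terms $(1/2,\pm2/3)^\top$ cost $5/6$ each. Both project to $(1/2,0)^\top$, which
costs $1/2$ when written with $\TY_1$. Projection thus lowers the total cost from
$5/3$ to $1$.

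The example shows why coherence must be applied term by term. In
\cite[Section 7.3]{KAK} it is applied to the whole sum $\TY_{-i}*\om{A}_{-i}$,
which need not lie in any one $\Sm_j$ with $j\ne i$. This leads to the
intermediate inequality
$\|\om{X}\|_F^2\le cM\|\om{A}_{-i}\|_F\|\om{X}\|_F$, which here reads $1\le4/5$.
The statement of the theorem is unaffected.

\section{Conclusions and Future work}

The recovery theorem for SSmC follows from projecting a representation term by
term. Compared with \cite{KAK}, a count of real dimensions replaces the
Fourier-domain lemma on generating sets, and the lemma comparing $\|\om{X}\|_F^2$
with $\|\om{X}^\top*\om{X}\|_F$ is not needed. There is a saving even for $D=1$.
The elementary norm estimates are essentially those of \cite{EV}, but here they
form one chain that exhibits the better representation. This removes the separate
bounds on two optimal values, as well as the theorem that converts their
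comparison into recovery. Compared with \cite{SC,AK}, there is no dual problem,
certificate or polar body.

Like the original theorem, these results exclude links between clusters and do not
show that each cluster is connected. We have not treated noisy data or affine
submodules, and it would be interesting to know whether they admit equally short
arguments.

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

\begin{proof}
By \eqref{eq:cond}, $s>0$ and $\rho:=\sqrt{d_i}\,cM/s<1$. Choose
$\tilde{\TY}\in W_i$ attaining $s$. By \eqref{eq:sv}, the real-linear map
$\om{B}\mapsto\tilde{\TY}*\om{B}$ from $\K^{d_i}$ to $\Sm_i$ is injective. Both
spaces have real dimension $d_iD$, so it is onto. In particular, $\om{A}_i$ exists
and \eqref{eq:exact} is feasible.

Let $P$ be the orthogonal projection of $\K^H$ onto the real subspace $\Sm_i$.
Take any $\om{C}_-$, with tubes $\tube{b}_n$, and write
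$\TY_{-i}*\om{C}_-=\sum_n\om{V}_n$, where $\om{V}_n=\om{Z}_n*\tube{b}_n$ and the
$\om{Z}_n$ are the lateral slices of $\TY_{-i}$. Define $\om{B}_n$ by
$\tilde{\TY}*\om{B}_n=P\om{V}_n$. Then
\[
\|\om{B}_n\|_{F1}
\le\sqrt{d_i}\,\|\om{B}_n\|_F
\le\frac{\sqrt{d_i}}{s}\,\|P\om{V}_n\|_F
\le\frac{\sqrt{d_i}\,c}{s}\,\|\om{V}_n\|_F
\le\frac{\sqrt{d_i}\,cM}{s}\,\|\tube{b}_n\|_F .
\]
The first inequality is Cauchy--Schwarz over $d_i$ tubes. The second and fourth
are \eqref{eq:sv}, the fourth with $\tube{b}_n$ padded by zero tubes. For the
third, $\om{V}_n$ lies in a single $\Sm_j$ with $j\ne i$, so \eqref{eq:coh} gives
$\|P\om{V}_n\|_F^2=\langle P\om{V}_n,\om{V}_n\rangle
\le c\,\|P\om{V}_n\|_F\|\om{V}_n\|_F$.

Let $\om{B}$ be $\sum_n\om{B}_n$, padded by zero tubes at the slices of $\TY_i$
that are not in $\tilde{\TY}$. Summing over $n$,
\begin{equation}\label{eq:trade}
\TY_i*\om{B}=P(\TY_{-i}*\om{C}_-),\qquad
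\|\om{B}\|_{F1}\le\rho\,\|\om{C}_-\|_{F1}.
\end{equation}
Now suppose $\om{X}=\TY_i*\om{C}+\TY_{-i}*\om{C}_-$. Applying $P$, which fixes
$\om{X}$ and $\TY_i*\om{C}$, we get
\[
\om{X}=\TY_i*(\om{C}+\om{B}),\qquad
\|\om{C}+\om{B}\|_{F1}\le\|\om{C}\|_{F1}+\rho\,\|\om{C}_-\|_{F1}.
\]
This representation is strictly cheaper whenever $\om{C}_-\ne0$, which proves (a).
Part (b) is the case $(\om{C},\om{C}_-)=(0,\om{A}_{-i})$, since $\om{X}\ne0$
forces $\om{A}_{-i}\ne0$. If $\om{A}_{-i}$ does not exist, the right side of (b)
is $+\infty$ and there is nothing to prove.
\end{proof}

\subsection{Proof of Corollary \ref{cor:pen}}

\begin{proof}
The hypothesis implies \eqref{eq:cond}, so \eqref{eq:trade} is available. Let
$(\om{C},\om{C}_-)$ be the coefficients of $\om{Y}$ in a minimizer of
\eqref{eq:pen}, and replace them by $(\om{C}+\om{B},0)$. The constraint still
holds, because $\TY_i$ omits $\om{Y}$. The residual
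$\om{R}=\om{Y}-\TY_i*\om{C}-\TY_{-i}*\om{C}_-$ becomes $P\om{R}$, whose norm is no
larger, and the other residuals do not change.

Deleting $\om{C}_-$ lowers the $F1$ norm by $\|\om{C}_-\|_{F1}$ and does not raise
the $FF1$ norm. Adding $\om{B}$ raises each norm by at most $\|\om{B}\|_{F1}$,
since the two norms agree on tensors supported on one lateral slice. The objective
therefore falls by at least $\bigl(1-(1+\lambda_h)\rho\bigr)\|\om{C}_-\|_{F1}$.
As $(1+\lambda_h)\rho<1$, minimality forces $\om{C}_-=0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AK} S. Aeron and E. Kernfeld. Group-invariant subspace clustering.
arXiv:1510.04356, 2015.

\bibitem{Braman} K. Braman. Third-order tensors as linear operators on a space of
matrices. \emph{Linear Algebra Appl.}, 433:1241--1253, 2010.

\bibitem{EKB} Y. C. Eldar, P. Kuppinger and H. B\"olcskei. Compressed sensing of
block-sparse signals: uncertainty relations and efficient recovery.
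arXiv:0906.3173, 2009.

\bibitem{EV} E. Elhamifar and R. Vidal. Sparse subspace clustering: algorithm,
theory, and applications. \emph{IEEE Trans. Pattern Anal. Mach. Intell.},
35(11):2765--2781, 2013. arXiv:1203.1005.

\bibitem{KAK} E. Kernfeld, S. Aeron and M. Kilmer. Clustering multi-way data: a
novel algebraic approach. arXiv:1412.7056, 2014.

\bibitem{KBHH} M. Kilmer, K. Braman, N. Hao and R. Hoover. Third-order tensors as
operators on matrices: a theoretical and computational framework with applications
in imaging. \emph{SIAM J. Matrix Anal. Appl.}, 34(1):148--172, 2013.

\bibitem{KM} M. Kilmer and C. Martin. Factorization strategies for third-order
tensors. \emph{Linear Algebra Appl.}, 435:641--658, 2011.

\bibitem{RVY} D. P. Robinson, R. Vidal and C. You. Basis pursuit and orthogonal
matching pursuit for subspace-preserving recovery: theoretical analysis.
arXiv:1912.13091.

\bibitem{SC} M. Soltanolkotabi and E. J. Cand\`es. A geometric analysis of
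subspace clustering with outliers. \emph{Ann. Statist.}, 40(4):2195--2238, 2012.

\bibitem{Tropp} J. A. Tropp. Greed is good: algorithmic results for sparse
approximation. \emph{IEEE Trans. Inform. Theory}, 50(10):2231--2242, 2004.

\bibitem{TV} M. C. Tsakiris and R. Vidal. Theoretical analysis of sparse subspace
clustering with missing entries. arXiv:1801.00393, 2018.

\bibitem{WX} Y.-X. Wang and H. Xu. Noisy sparse subspace clustering.
arXiv:1309.1233, 2013.

\bibitem{YV} C. You and R. Vidal. Subspace-sparse representation.
arXiv:1507.01307, 2015.

\end{thebibliography}
\end{document}
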